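# The Price of Tuning the Graph Laplacian Regularizer from Signal Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Liu select the parameter of the graph Laplacian regularizer from one statistic of the signal, an effective signal-to-noise ratio. This paper determines how far that approach can be improved. A selection rule is scored by the worst-case ratio of its mean squared error to that of the best parameter. Let $\kappa$ be the ratio of the largest to the smallest nonzero Laplacian eigenvalue. The best rule based on the signal-to-noise ratio loses a factor $(1+o(1))(2\kappa)^{2/3}/9$, whereas the rules of Chen and Liu can lose a factor of order $\kappa$. With the best $k$ quadratic statistics the factor is $\Theta(\kappa^{2/(5k)})$, with absolute constants. With all spectral moments up to degree $d\ge2$ it is $\Theta(\max\{1,\kappa/d^2\}^{2/7})$. A constant factor therefore takes $\Theta(\log\kappa)$ statistics, or moments of degree $\Theta(\sqrt\kappa)$.

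**Index Terms:** graph signal processing, lower bounds, parameter selection, spectral graph theory

## I. Introduction

The graph Laplacian regularizer (GLR) is a standard tool for denoising and learning on graphs [1], [2]. Chen and Liu [3] choose its parameter from two Laplacian eigenvalues and an effective signal-to-noise ratio (E-SNR), and report near-optimal mean squared error (MSE) on random signals. Later designs build on their analysis [4], [5]. Related rules use a signal-to-noise ratio in Tikhonov and ridge regression [6], [7], or a smoothness bound on graphs [8]. Experiments in [9] show that spectral information can improve on the signal-to-noise rule for ridge regression. Procedures that use the entire observation nearly match the best parameter under Gaussian noise [10], [11]. These works do not determine what is lost when the signal is reduced to a few statistics.

This paper gives matching lower and upper bounds on that loss. The main result is that the optimal exponent of $\kappa$ for $k$ quadratic statistics is $2/(5k)$. For the E-SNR we obtain the sharp leading constant in the worst case, and the order of the loss on every graph. Comparison with an oracle follows the regret and MSE-ratio criteria of [12], [13]. The lower bounds use two classical ideas: inputs that produce identical information [14], and the duality between moment matching and approximation [15]. All proofs appear in the supplementary material.

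Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes and positive edge weights. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. A common rescaling of the weights only rescales the regularization parameter, so we normalize $\lambda_2=1$. The class $\mathfrak G_\kappa$ consists of the graphs with $\lambda_n/\lambda_2\le\kappa$. We write $\bar x$ for $x$ minus its mean, $c^\pm=\max\{\pm c,0\}$, and $\asymp$ for equality up to constant factors.

## II. Analysis of the Price of Tuning

We observe $y=x+e$, where $e$ has mean zero and covariance $\sigma^2I$ with $\sigma>0$, as in the experiments of [3]. The GLR estimate is $\hat x_\alpha=(I+\alpha L)^{-1}y$ for $\alpha\in[0,\infty]$, with $\alpha=\infty$ understood as a limit. Put $h_i=1/(1+\alpha\lambda_i)$ and $q_i=1-h_i$. The MSE is $M_x(\alpha)=B_x(\alpha)+V(\alpha)$, where

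$$B_x(\alpha)=\sum_{i=2}^nq_i^2(v_i^Tx)^2,\qquad V(\alpha)=\sigma^2D(\alpha),\qquad D(\alpha)=\sum_{i=1}^nh_i^2 .$$

The squared bias $B_x$ is nondecreasing, the variance $V$ is decreasing, and both are continuous on $[0,\infty]$. Moreover,

$$\tfrac12\min\{1,\alpha\lambda_i\}\le q_i\le\min\{1,\alpha\lambda_i\},\qquad V(c\alpha)\ge c^{-2}V(\alpha)\quad(c\ge1).\tag{1}$$

Let $M_x^*=\min_\alpha M_x(\alpha)$.

Fix symmetric matrices $A_1,\dots,A_k$. A *rule* is any function $\hat\alpha$ of the graph, the noise level, and the exact statistics $x^TA_1x,\dots,x^TA_kx$. The *price* of these statistics on $\mathcal G$ is

$$\inf_{\hat\alpha}\ \sup_{x,\sigma}\ \frac{M_x(\hat\alpha)}{M_x^*}.\tag{2}$$

The rules of [3] have $k=1$, since they see the signal only through

$$\theta^2=\frac1{\text{E-SNR}}=\frac{(n-1)\sigma^2}{\|\bar x\|^2}.$$

We begin with spectral statistics. For a finite-dimensional space $\mathcal F$ of real functions on $[1,\kappa]$, let

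$$S_f(x)=\sum_{i=2}^nf(\lambda_i)(v_i^Tx)^2,\qquad f\in\mathcal F.$$

Let $P(\mathcal F)$ be the supremum of their price over $\mathfrak G_\kappa$. Call $\rho\ge1$ *feasible* if for every $t\in[1,\kappa]$ some $p_t\in\mathcal F$ satisfies

$$\psi_t(\lambda):=\min\Big\{1,\frac{\lambda^2}{t^2}\Big\}\ \le\ p_t(\lambda)\ \le\ \min\Big\{\rho^2,\frac{\rho^3\lambda^2}{t^2}\Big\}=:\Psi_t(\lambda)\tag{3}$$

for all $\lambda\in[1,\kappa]$. Let $\rho(\mathcal F)$ be the infimum of the feasible values, with $\inf\emptyset=\infty$.

**Theorem 1.** *For every such space,* $\ \rho(\mathcal F)/8\le P(\mathcal F)\le1+2\rho(\mathcal F)$.

*Proof.* See Appendix A. ∎

Theorem 1 reduces tuning to an approximation problem in one variable. Its upper bound comes from an order-matching rule in the spirit of [3], which matches an upper estimate of the squared bias to $2\rho$ times the variance. The next theorem optimizes over the statistics themselves, including those that are not spectral.

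**Theorem 2 (best $k$ statistics).** *Let $k\ge1$ and $\kappa\ge1$.*

*(i) There is an unweighted graph in $\mathfrak G_\kappa$ on which every choice of $A_1,\dots,A_k$ has price at least $\kappa^{2/(5k)}/216$.*

*(ii) Partition $[1,\kappa]$ into intervals $I_1,\dots,I_k$ with endpoints $\kappa^{j/k}$. On every graph in $\mathfrak G_\kappa$, the $k$ statistics*

$$\sum_{i:\,\lambda_i\in I_j}\lambda_i^{4/5}(v_i^Tx)^2,\qquad j=1,\dots,k,$$

*have price at most $1+2\kappa^{2/(5k)}$.*

*Proof.* See Appendix B. ∎

The matrices in part (i) may be designed for the graph and need not commute with $L$. Thus no redefinition of signal power as a quadratic form makes an E-SNR rule uniformly near-optimal. A price of at most $C$ requires $k\ge2\ln\kappa/(5\ln(216C))$, while any $k\ge\ln\kappa$ gives a price below $4$.

For the E-SNR itself, the leading constant can be determined.

**Theorem 3 (E-SNR).** *Let $\eta=(2\kappa)^{1/3}/3$ and*

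$$\tau(\theta)=\max\Big\{\frac{\sqrt\kappa}{\theta},\ \kappa\Big(\frac1{\eta\theta}-1\Big)\Big\}.$$

*(i) Choose $\hat\alpha=1/\tau(\theta)$ if $\theta\le1$, and $\hat\alpha=\tau(1/\theta)/\kappa$ otherwise. On every graph in $\mathfrak G_\kappa$,*

$$M_x(\hat\alpha)\le\big[1+(\eta+\kappa^{1/4}+2)^2\big]M_x^*.$$

*(ii) This rule is asymptotically optimal. As $\kappa\to\infty$,*

$$P(\operatorname{span}\{1\})=(1+o(1))\frac{(2\kappa)^{2/3}}9 .$$

*(iii) For every integer $\kappa\ge4$ there is an unweighted graph in $\mathfrak G_\kappa$ on which the minimizer of the bound MSE-UB [3, Cor. 1] has worst-case ratio at least $(\kappa-1)/24$. On the same graph, the order-matching rule [3, Thm. 3] with constant $\beta$ has worst-case ratio at least $(\kappa-1)/(8+16\beta)$.*

*Proof.* See Appendix C. ∎

The rule in part (i) has the same inputs as those of [3], namely $\theta$, $\lambda_2$ and $\lambda_n$. By part (ii), knowing the whole graph does not improve even its leading constant. The failures in part (iii) occur at the smoothest centered signal, $x=v_2$.

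## III. Applications to Smoothness Measures, Moments, and Noisy Statistics

We now apply Theorem 1 to three common sources of information. The first is a single smoothness measure $\bar x^TL^s\bar x$.

**Corollary 1 (smoothness measures).** *For $0\le s\le2$,*

$$P(\operatorname{span}\{\lambda^s\})\asymp\rho(\operatorname{span}\{\lambda^s\})=\kappa^{\max\{s/2,\,(2-s)/3\}}.$$

*Proof.* See Appendix D. ∎

The signal power has exponent $2/3$, and the regularizer $x^TLx$ has exponent $1/2$. The best exponent is $2/5$, attained at $s=4/5$.

The second source is the list of moments $\bar x^TL^j\bar x$ for $0\le j\le d$, which can be computed without an eigendecomposition.

**Corollary 2 (moments).** *Let $\mathcal P_d$ be the polynomials of degree at most $d$. With absolute constants,*

$$P(\mathcal P_1)\asymp\kappa^{1/3},\qquad P(\mathcal P_d)\asymp\max\{1,\kappa/d^2\}^{2/7}\quad(d\ge2).$$

*Proof.* See Appendix E. ∎

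For $d=0,1,2$ the exponents are $2/3$, $1/3$ and $2/7$. No fixed number of further moments lowers the exponent again. In contrast, two of the band statistics in Theorem 2 already achieve $1/5$.

In practice the statistics are computed from $y$, and the lower bound persists in that setting.

**Corollary 3 (noisy statistics).** *Suppose that $e$ is Gaussian and $\rho(\mathcal F)>1$. Let the rules be measurable and see $S_f(y)$ in place of $S_f(x)$, and replace the numerator in (2) by $\mathbb E\|\hat x_{\hat\alpha}-x\|^2$. The supremum of the price over $\mathfrak G_\kappa$ is at least $\rho(\mathcal F)/12$.*

*Proof.* See Appendix F. ∎

This covers plug-in estimates of the E-SNR based on $\|\bar y\|^2$. It also covers any rule that evaluates Stein's unbiased risk estimate at $k$ values of $\alpha$ fixed in advance, however it interpolates between them. Indeed, Theorems 1 and 2 give $\rho(\mathcal F)\ge\kappa^{2/(5k)}/648$ whenever $\dim\mathcal F\le k$.

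## IV. Performance on a Given Graph

This section evaluates the price of the E-SNR analytically on each graph. As $\alpha$ grows, $q_2(\alpha)$ increases from $0$ to $1$ and $D(\alpha)/n$ decreases from $1$ to $1/n$. Let $\alpha_{\mathcal G}$ be their crossing point, and denote their common value there by $1/\Gamma$.

**Theorem 4.** *On every graph, the price of the E-SNR lies between $\Gamma/8$ and $1+\Gamma$. On the grid of fixed dimension $r$ with equal side lengths, where $\kappa=\lambda_n/\lambda_2\asymp n^{2/r}$,*

$$\Gamma\asymp\begin{cases}\kappa^{r/(r+2)},&r\le3,\\ \kappa^{2/3}(\log\kappa)^{-1/3},&r=4,\\ \kappa^{2/3},&r\ge5.\end{cases}$$

*Proof.* See Appendix G. ∎

The price has order $n^{2/3}$ on a path and $\sqrt n$ on an image grid. The worst exponent of $\kappa$ already occurs at bounded degree.

The lower bound uses two signals. One is band-limited. The other has a flat spectrum, as the random signals tested in [3] do in expectation. Hence, when $\Gamma$ is large, no single E-SNR rule serves both of these applications of [3].

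## V. Conclusion

This paper determined the price of selecting the GLR parameter from signal statistics. The E-SNR rules of [3] can be improved from a worst-case factor of order at least $\kappa$ to $(1+o(1))(2\kappa)^{2/3}/9$, and no further. With $k$ freely designed quadratic statistics, the optimal factor is $\Theta(\kappa^{2/(5k)})$. The lower bounds concern statistics that are chosen before any of their values are seen. The optimal exponent for sequentially chosen statistics is left open.

# Supplementary Material

## Appendix A: Proof of Theorem 1

**Upper bound.** Let $\rho$ be feasible and put $\gamma=2\rho$. Condition (3) extends to all $t>0$ by taking $p_t=p_1$ for $t<1$ and $p_t=(\kappa/t)^2p_\kappa$ for $t>\kappa$. The rule can compute $\hat B(\alpha)=S_{p_{1/\alpha}}(x)$. By (1) and (3),

$$B_x(\alpha)\le\hat B(\alpha)\le4\rho^2B_x(\sqrt\rho\,\alpha)\le\gamma^2B_x(\sqrt\gamma\,\alpha).$$

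Choose $\hat\alpha=\sup\{\alpha\in(0,\infty):\hat B(\alpha)\le\gamma V(\alpha)\}$, with $\sup\emptyset=0$. Continuity of $B_x$ and $V$ gives

$$B_x(\hat\alpha)\le\gamma V(\hat\alpha),\qquad\text{and}\qquad V(\hat\alpha)\le\gamma B_x(\sqrt\gamma\,\hat\alpha)\ \text{ if }\hat\alpha<\infty.\tag{S1}$$

If $\alpha\le\hat\alpha$, then $M_x(\hat\alpha)\le(1+\gamma)V(\hat\alpha)\le(1+\gamma)M_x(\alpha)$.

If $\alpha>\hat\alpha$, then $B_x(\hat\alpha)\le M_x(\alpha)$. Also $V(\hat\alpha)\le\gamma M_x(\alpha)$, by (1) when $\alpha\le\sqrt\gamma\,\hat\alpha$ and by (S1) otherwise. Thus $M_x(\hat\alpha)\le(1+\gamma)M_x^*$.

**Lower bound.** Every price is at least $1$, so it suffices to show $P(\mathcal F)\ge\rho/8$ for $1\le\rho<\rho(\mathcal F)$. Choose $t$ for which (3) has no solution.

Values at finitely many suitable points determine an element of $\mathcal F$, so the constraints at those points define a compact subset of $\mathcal F$. By compactness, (3) is already unsolvable on some finite set $\Lambda\subset[1,\kappa]$.

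The subspace $\mathcal F|_\Lambda$ is then disjoint from the compact box $\prod_{\lambda\in\Lambda}[\psi_t(\lambda),\Psi_t(\lambda)]$. Strict separation gives $c\in\mathbb R^\Lambda$ that annihilates the subspace and is positive on the box. Evaluate $c$ at the minimizing corner and rescale to obtain

$$\sum_\lambda c_\lambda f(\lambda)=0\quad(f\in\mathcal F),\qquad\sum_\lambda c_\lambda^-\Psi_t(\lambda)<\sum_\lambda c_\lambda^+\psi_t(\lambda)=1.\tag{S2}$$

Any list $\mu_1\ge\dots\ge\mu_{n-1}>\mu_n=0$ is the spectrum of a connected weighted graph, by a standard construction (cf. [16]). Let $\Pi_j$ be the Laplacian of the clique on the first $j+1$ nodes with weights $1/(j+1)$. These are nested orthogonal projections of rank $j$. Hence $\sum_{j<n}(\mu_j-\mu_{j+1})\Pi_j$ is a Laplacian with the required spectrum.

Take the nonzero eigenvalues to be $1$, the elements of $\Lambda$, and $N$ further copies of $t$. Let $u_\lambda$ be the eigenvectors assigned to $\Lambda$, and set

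$$x^\pm=\sum_{\lambda\in\Lambda}\sqrt{c^\pm_\lambda}\,u_\lambda,\qquad\sigma^2=\frac1{\rho N}.$$

By (S2), the two signals have the same statistics. Uniformly in $\alpha$, we have $V(\alpha)=\rho^{-1}(1+\alpha t)^{-2}+O(1/N)$, with a nonnegative remainder. Evaluating the MSE at $\alpha=0$ and at $\alpha=\sqrt\rho/t$, respectively, gives

$$M^*_{x^+}\le(1+o(1))\rho^{-1},\qquad M^*_{x^-}\le(2+o(1))\rho^{-2}\qquad(N\to\infty).\tag{S3}$$

If the common choice satisfies $\hat\alpha\ge1/t$, then $B_{x^+}(\hat\alpha)\ge1/4$ by (1) and (S2). Otherwise $V(\hat\alpha)\ge1/(4\rho)$. One of the two signals therefore has ratio at least $\rho/8-o(1)$. ∎

## Appendix B: Proof of Theorem 2

**Part (i).** Join a hub to every node in a disjoint union of cliques, using unit weights. The Laplacian spectrum is as follows.

- A clique of size $s$ contributes the eigenvalue $s+1$ with multiplicity $s-1$. The eigenvectors are the zero-sum vectors supported on that clique.
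- The eigenvalue $1$ has multiplicity one less than the number of cliques. The eigenvectors are the zero-sum vectors that vanish at the hub and are constant on each clique.
- The two remaining eigenvalues are $0$ and $n$.

*The graph.* Fix an integer $m\ge2$, and put $a_j=m^{5j}$ and $N_j=m^{3k+2j}$ for $0\le j\le k$. Use $m^{3k}$ cliques of size $1$ and, for each $1\le j\le k$, use $m^{3(k-j)}$ cliques of size $a_j-1$. Apart from $0$ and $n$, the eigenvalues are $a_0,\dots,a_k$. The multiplicity of $a_j$ lies in $[N_j/2,2N_j]$ and is at least $N_0$. Also $\lambda_2=1$ and $\lambda_n=n\le\sum_jN_j\le2m^{5k}$.

For each $j$, summing geometric series and using $N_j\ge m^3$ gives

$$\begin{aligned}
D(1/a_j)&\ge N_j/8,\\
D(m/a_j)&\le2+2N_j\Big(\sum_{l\ge1}m^{-2l}+m^{-2}\sum_{l\ge0}m^{-8l}\Big)\le6N_j/m^2,\\
D(1/(ma_j))&\le2+2N_j\Big(\sum_{l\ge0}m^{-2l}+m^{2}\sum_{l\ge1}m^{-8l}\Big)\le3N_j.
\end{aligned}\tag{S4}$$

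*Two signals with the same statistics.* Given $A_1,\dots,A_k$, successively choose unit eigenvectors $u_j$ for $a_j$ such that $u_i^TA_lu_j=0$ for all $i<j$ and all $l$. Each step imposes at most $k^2$ linear conditions on a space of dimension at least $8^k>k^2$, so this is possible.

The $k+1$ vectors $(u_i^TA_lu_i)_{l=1}^k\in\mathbb R^k$ satisfy a nontrivial linear relation, with coefficients $c_0,\dots,c_k$. Consequently the signals

$$x^\pm=\sum_{i=0}^k\sqrt{c_i^\pm}\,u_i$$

have the same $k$ statistics.

Choose $j$ to maximize $|c_j|m^{4j}$, and scale the relation so that $c_j=1$. Then $|c_i|\le m^{4(j-i)}$ for all $i$. For $\alpha\le m/a_j$, the indices $i\ne j$ contribute to the squared bias of either signal at most

$$\sum_{i>j}m^{-4(i-j)}+\sum_{i<j}m^{4(j-i)}\,m^{2-10(j-i)}\le3m^{-4}.\tag{S5}$$

*No parameter suits both.* Set $\sigma^2=1/(m^2N_j)$. Evaluate the MSE of $x^-$ at $m/a_j$ and that of $x^+$ at $1/(ma_j)$. By (S4) and (S5),

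$$M^*_{x^-}\le9m^{-4},\qquad M^*_{x^+}\le m^{-2}+3m^{-4}+3m^{-2}\le5m^{-2}.$$

If $\hat\alpha\le1/a_j$, then $V(\hat\alpha)\ge m^{-2}/8$, and $x^-$ has ratio at least $m^2/72$. Otherwise $B_{x^+}(\hat\alpha)\ge1/4$, and $x^+$ has ratio at least $m^2/20$.

Finally take $m=\lfloor(\kappa/2)^{1/(5k)}\rfloor$. If $m\ge2$, the graph belongs to $\mathfrak G_\kappa$ and

$$m^2\ge\tfrac49(\kappa/2)^{2/(5k)}\ge\tfrac13\kappa^{2/(5k)}.$$

If $m<2$, the claimed bound is below $1$ and any complete graph works.

**Part (ii).** Put $\rho=\kappa^{2/(5k)}$. For $\lambda,\lambda'\in I_j$, the ratio $w=\lambda/\lambda'$ lies in $[\rho^{-5/2},\rho^{5/2}]$. Hence

$$\frac{\psi_t(\lambda)}{\Psi_t(\lambda')}\le\max\{\rho^{-2},\rho^{-3}w^2\}\le w^{4/5}.$$

So (3) holds for the function that equals $\lambda^{4/5}\sup_{\mu\in I_j}\psi_t(\mu)\mu^{-4/5}$ on each $I_j$. Apply Theorem 1. ∎

## Appendix C: Proof of Theorem 3

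**Part (i).** If $\bar x=0$, then $\theta=\infty$ and the rule gives $\hat\alpha=\infty$, which is optimal. Otherwise $(M_x(1/t)-\sigma^2)/\|\bar x\|^2$ is a convex combination, with weights independent of $t$, of the functions

$$R(t)=q^2+\theta^2h^2,\qquad q=\frac a{a+t},\quad h=\frac t{t+b},\qquad a,b\in[1,\kappa].$$

It suffices to prove the ratio bound for each such function. The substitution $(\theta,a,b,t)\mapsto(1/\theta,\kappa/b,\kappa/a,\kappa/t)$ divides $R$ by $\theta^2$ and exchanges the two branches of the rule. We may therefore assume $\theta\le1$.

Let $z=(\min_tR(t))^{-1/2}$. The identity $(1-q)(1-h)=(b/a)qh$ implies $1\le q+h+(b/a)qh$. At a minimizer we have $q\le1/z$, $\theta h\le1/z$ and $2\theta qh\le1/z^2$. Thus $z^2\le(1+1/\theta)z+b/(2a\theta)$, and so

$$z\le1+\frac1\theta+\sqrt{\frac b{2a\theta}}.\tag{S6}$$

Let $\hat q,\hat h$ be the values at $t=\tau=\tau(\theta)$. By monotonicity, one of the two terms of $R(\tau)$ is at most $\min R$. Hence

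$$\frac{R(\tau)}{\min R}\le1+\max\{\hat qz,\ \theta\hat hz\}^2.$$

The definition of $\tau$ gives $\hat q\le\kappa/(\kappa+\tau)\le\eta\theta$ and $\hat q^2\le a/(4\tau)\le a\theta/(4\sqrt\kappa)$. By (S6), $\hat qz\le1+\eta+\kappa^{1/4}$.

Similarly, $\theta\hat hz\le2+\sqrt W$, where $W=\theta b\hat h^2/2\le\theta\tau/8$. If $\tau=\sqrt\kappa/\theta$, then $W\le\sqrt\kappa$. Otherwise $\tau=\kappa(1-s)/s$ with $s=\eta\theta\in(0,1)$, and there are two cases.

- If $s\ge1/2$, then $W\le\kappa(1-s)/(8\eta)\le\kappa/(16\eta)$.
- If $s<1/2$, then $\tau>\kappa$, so $b\hat h^2$ is increasing in $b\in[1,\kappa]$. Thus $W\le\kappa s(1-s)^2/(2\eta)\le2\kappa/(27\eta)$.

In both cases $W\le2\kappa/(27\eta)=\eta^2$. This proves part (i).

**Part (ii).** Let $n=\lfloor\kappa\rfloor\ge4$, and join a hub to cliques of sizes $1$ and $n-2$. By Appendix B, the eigenvalues are $0$, $1$, $n$, and $n-3$ copies of $n-1$. The signals $v_2$ and $v_n$ have the same $\theta$, with $\sigma^2=\theta^2/(n-1)$.

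We have $V(\alpha)\ge\theta^2h_n^2$ and $M^*_{v_n}\le n\sigma^2$. Also,

$$M^*_{v_2}\le\min_\alpha\Big\{\alpha^2+2\sigma^2+\frac{\theta^2}{\alpha^2(n-1)^2}\Big\}=\frac{2\theta(1+\theta)}{n-1}.$$

Therefore, for every $\alpha$,

$$\frac{M_{v_2}(\alpha)}{M^*_{v_2}}\ge\frac{(n-1)\theta h_n^2}{2(1+\theta)},\qquad\frac{M_{v_n}(\alpha)}{M^*_{v_n}}\ge\frac{(n-1)(1-h_n)^2}{n\theta^2}.\tag{S7}$$

Take $\theta=(2n)^{-1/3}$. If $h_n\ge2/3$, the first ratio is at least $(1-o(1))(2n)^{2/3}/9$. Otherwise the second is. Part (i) supplies the matching upper bound.

**Part (iii).** Use the same graph with $x=v_2$. The order-matching rule of [3] solves $q_n=\beta\theta h_2$. At $\theta=1/(2\beta)$ this forces $h_n\ge1/2$, and (S7) gives a ratio of at least $(n-1)/(8+16\beta)$.

For this signal, MSE-UB equals $q_n^2+\theta^2h_2^2+\sigma^2$. Comparison with $\alpha=0$ shows that every minimizer has $q_n\le\theta$. At $\theta=1/2$, (S7) gives a ratio of at least $(n-1)/24$. ∎

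## Appendix D: Proof of Corollary 1

The smallest multiple of $\lambda^s$ that dominates $\psi_t$ is $(\lambda/t)^s$, as evaluation at $\lambda=t$ shows. The ratio $\lambda/t$ ranges over $[1/\kappa,\kappa]$. The upper constraint in (3) therefore holds for all $t$ exactly when $\kappa^s\le\rho^2$ and $\kappa^{2-s}\le\rho^3$. Apply Theorem 1. ∎

## Appendix E: Proof of Corollary 2

By Theorem 1, it suffices to estimate $\rho(\mathcal P_d)$.

**Degree one.** The value $\rho=\kappa^{1/3}$ is feasible, with $p_t=1$ for $t\le\rho$ and $p_t=\lambda/t$ otherwise. Conversely, let $\rho$ be feasible and $\kappa\ge2$. The affine function $p_\kappa$ has $p_\kappa(1)\ge0$ and $p_\kappa(\kappa)\ge1$. Thus $1/\kappa\le p_\kappa(2)\le4\rho^3/\kappa^2$, which gives $\rho^3\ge\kappa/4$. For $\kappa<2$ this bound is trivial.

**Lower bound for $d\ge2$.** We may assume $\kappa\ge d^2$. Let $\rho$ be feasible and put $t=2\rho^{3/2}$. If $t>\kappa$, then $\rho^{7/2}\ge\kappa/2$ and we are done.

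Otherwise (3) gives $p_t(1)\le1/4$, $p_t(t)\ge1$ and $0\le p_t\le\rho^2$ on $[1,\kappa]$. Markov's inequality [17] states that a polynomial $p$ of degree at most $d$ on an interval of length $\ell$ satisfies $\|p'\|_\infty\le2d^2\|p\|_\infty/\ell$. Applied to $p_t-\rho^2/2$, it yields

$$\frac34\le\frac{td^2\rho^2}{\kappa-1}\le\frac{8d^2\rho^{7/2}}{3\kappa}.$$

Hence $\rho^{7/2}\ge9\kappa/(32d^2)$.

**Upper bound for $d\ge2$.** Let $J=\lfloor d/2\rfloor+1$. For each integer $1\le\nu\le J$ we construct a polynomial $g_\nu$ of degree at most $\lfloor d/2\rfloor$ with

$$\min\{\lambda,\kappa/\nu^2\}\le g_\nu(\lambda)\le10\min\{\lambda,\kappa/\nu^2\}\qquad(1\le\lambda\le\kappa).\tag{S8}$$

Take $g_1=\lambda$. For $\nu\ge2$, write $\lambda=\kappa\sin^2\phi$ with $0<\phi\le\pi/2$, and put $w=\nu^2\lambda/\kappa$. The Fejér kernel identity gives

$$F:=1-\frac{\sin^2(\nu\phi)}w=\frac2{\nu^2}\sum_{i,j=1}^\nu\sin^2((i-j)\phi).$$

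This is a polynomial of degree $\nu-1$ in $\lambda$. Since $|\sin l\phi|\le|l|\sin\phi$ and $\sum_{i,j}(i-j)^2=\nu^2(\nu^2-1)/6$, we have $F\le\min\{1,w\}$.

If $w\ge2$, then $F\ge1/2$. If $w<2$, then $\sin\phi\le\sqrt2/\nu\le\sin(\pi/(2\nu))$, so every $|i-j|\phi$ is at most $\pi/2$. The bound $\sin u\ge2u/\pi$ on $[0,\pi/2]$ then gives

$$F\ge\frac{4(\nu^2-1)}{3\pi^2}\sin^2\phi\ge\frac w{\pi^2}.$$

Thus $g_\nu=10\kappa F/\nu^2$ satisfies (S8).

Now put $K=\max\{1,\kappa/d^2\}$ and $\rho=100K^{2/7}$. Given $t\in[1,\kappa]$, choose the largest $\nu\le J$ with $\kappa/\nu^2\ge t$. Then $\kappa/\nu^2\le4\max\{t,K\}$, so $g=g_\nu/t$ satisfies

$$\min\{1,\lambda/t\}\le g\le\min\big\{10\lambda/t,\ 40\max\{1,K/t\}\big\}.$$

Condition (3) holds with the following choices.

- For $t\le\rho^{3/2}$, take $p_t=1$.
- For $\rho^{3/2}<t\le\rho^{5/2}$, take $p_t=g$. Here $g\le\rho^2$, and $10t\le\rho^3$ gives $g\le\rho^3\lambda^2/t^2$.
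- For $t>\rho^{5/2}$, take $p_t=g^2$. Here $g\le\rho$ and $g^2\le100\lambda^2/t^2$. ∎

## Appendix F: Proof of Corollary 3

Use the graph, noise level and coefficients of Appendix A. Fix $\varepsilon>0$ with $\sum_\lambda(c_\lambda^-+\varepsilon)\Psi_t(\lambda)\le1$. Give $x^\pm$ the random coordinates $\xi^\pm_\lambda=(c^\pm_\lambda+\varepsilon U_\lambda)^{1/2}$, where the $U_\lambda$ are independent and uniform on $[0,1]$. The bounds (S3) hold for every realization. By (S2), the statistics of $x^+$ and $x^-$ have the same joint law.

The coordinates of $y$ along the $u_\lambda$ are $\xi^\pm+\sigma Z$, where $Z$ is standard Gaussian in the fixed dimension $|\Lambda|$. Each $\xi^\pm$ has a density, so these coordinates converge to $\xi^\pm$ in total variation as $N\to\infty$. The remaining coordinates of $y$ are independent noise with the same law in both cases. Hence the two laws of $(S_f(y))_{f\in\mathcal F}$ have total variation distance $o(1)$.

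Let $\omega$ be the probability that $\hat\alpha\ge1/t$ under $x^+$. On this event the error has norm at least $1/2-\sigma\|Z\|$, so the expected loss is at least $\omega/4-o(1)$.

Under $x^-$, the event $\hat\alpha<1/t$ has probability at least $1-\omega-o(1)$. On it, the $N$ copies of $t$ contribute a loss of at least $\sigma^2\chi_N^2/4$, which tends to $1/(4\rho)$ in probability.

By (S3), some realization of one of the signals has ratio at least

$$\max\{\rho\omega/4,\ \rho(1-\omega)/8\}-o(1)\ge\rho/12-o(1).$$

The error terms do not depend on the rule. Let $N\to\infty$ and then $\rho\uparrow\rho(\mathcal F)$. ∎

## Appendix G: Proof of Theorem 4

**Upper bound.** If $\bar x=0$, choose $\hat\alpha=\infty$. Otherwise scale the signal and noise so that $\|\bar x\|=1$, which gives $q_2^2\le B_x\le1$. For $\alpha\ge\alpha_{\mathcal G}$ we have $B_x(\alpha)\ge\Gamma^{-2}$, and for $\alpha\le\alpha_{\mathcal G}$ we have $V(\alpha)\ge n\sigma^2/\Gamma$. Therefore

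$$M_x^*\ge\min\{\Gamma^{-2},\ n\sigma^2/\Gamma\}.$$

If $n\sigma^2\le1/\Gamma$, the choice $\hat\alpha=0$ has ratio at most $\Gamma$. Otherwise $M_x^*\ge\Gamma^{-2}$, and we take the largest $\hat\alpha\in[0,\infty]$ with $V(\hat\alpha)\ge1/\Gamma$.

- For $\alpha\le\hat\alpha$, we get $M_x(\hat\alpha)\le1+V(\alpha)\le(1+\Gamma)M_x(\alpha)$.
- For $\alpha>\hat\alpha$, we get $M_x(\hat\alpha)\le B_x(\alpha)+1/\Gamma\le(1+\Gamma)M_x(\alpha)$.

**Lower bound.** Set $n\sigma^2=1/\Gamma$. The signals $v_2$ and $w=(n-1)^{-1/2}\sum_{i\ge2}v_i$ have the same E-SNR. Evaluation at $\alpha_{\mathcal G}$ and at $0$ gives $M^*_{v_2}\le2\Gamma^{-2}$ and $M^*_w\le1/\Gamma$.

Since $q_i^2+h_i^2\ge1/2$ and $h_1=1$, every $\alpha$ satisfies $B_w(\alpha)+D(\alpha)/n\ge1/2$. So either $B_w(\hat\alpha)\ge1/4$ or $V(\hat\alpha)\ge1/(4\Gamma)$. One of the two signals has ratio at least $\Gamma/8$.

**Grids.** With side length $\ell$, the eigenvalues before normalization are $\sum_{i=1}^r4\sin^2(\pi z_i/(2\ell))$ for $z\in\{0,\dots,\ell-1\}^r$. After normalization they have order $\|z\|^2$, and $\kappa\asymp\ell^2$. Here the constants depend on $r$. For $1\le t\le\ell^2$, counting lattice points gives

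$$\frac{D(1/t)}n\asymp\ell^{-r}\Big(t^{r/2}+t^2\int_{\sqrt t}^{\ell}s^{r-5}\,ds\Big)\asymp\begin{cases}(t/\ell^2)^{r/2},&r\le3,\\(t/\ell^2)^2\log(e\ell^2/t),&r=4,\\(t/\ell^2)^2,&r\ge5.\end{cases}$$

For every $t$, the value $1/\Gamma$ lies between $D(1/t)/n$ and $q_2(1/t)=1/(1+t)$. When $t$ has the order stated in the theorem, both quantities have order $1/t$. Hence $\Gamma\asymp t$. ∎
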